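\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\def\ol{\overline}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{bm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hr}{\par\noindent\rule{\textwidth}{0.4pt}\par\noindent}

\begin{document}

\title{Recovery of $s$ Randomly Placed Spikes From $O(s\log s)$ High-Precision Fourier Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a signal made of $s$ spikes from the magnitudes of its Fourier transform, without masks, reference signals or designed measurement vectors. The known polynomial-time methods first reconstruct the roughly $s^2$ spikes of the autocorrelation, and therefore use on the order of $s^2$ samples. We show that $O(s\log s)$ consecutive samples suffice when the spike positions are uniformly random. With high probability over the positions, one deterministic algorithm recovers the signal, up to the trivial ambiguities, for all complex amplitudes with moduli between $1$ and $s^{\ln s}$. It reaches accuracy $\varepsilon$ in $\mathrm{poly}(s,\log(1/\varepsilon))$ bit operations. The positions may be continuous, or they may lie on a grid of length $n$, in which case the measurement matrix consists of consecutive rows of the fourfold oversampled DFT matrix. On the grid, the result covers sparsity up to $o(n/\log^5 n)$, whereas earlier guarantees stop below $\sqrt n$ even when the whole spectrum is observed. The number of samples is optimal up to a factor $O(\log s)$. The result concerns essentially noiseless data: each sample has to be known to $O(s\log s+\log(1/\varepsilon))$ bits.
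\end{abstract}

\section{Introduction}
\label{sec:intro}
The sparse Fourier phase retrieval problem is to find distinct positions $\theta_l\in[0,1)$ and complex amplitudes $g_l$ from the $m=2M+1$ \textit{phase-less} measurements
\begin{align}
\label{eq:main}
y_j=\Big|\sum_{l=1}^{s}g_l\,e^{i\pi j\theta_l/2}\Big|^2,\qquad |j|\le M.
\end{align}
If the positions are multiples of $1/n$, then (\ref{eq:main}) reads $\bm y=|\bm F\bm x|^2$, where $\bm x\in\mathbb C^n$ is $s$-sparse and $\bm F$ computes $m$ consecutive coefficients of the $4n$-point discrete Fourier transform (DFT). Any other block of $m$ consecutive frequencies reduces to (\ref{eq:main}) by modulating the amplitudes. The measurements do not change under a global phase, a translation or a conjugate reflection of the signal. We call two signals \textit{equivalent} if they are related by these operations.

With \textit{phase-aware} measurements, Prony's method recovers the signal from $2s$ samples. The numbers $y_j$, however, are Fourier coefficients of the autocorrelation, which has a spike at each of the up to $s^2-s+1$ differences $\theta_l-\theta_{l'}$. Existing guarantees start from this autocorrelation, and recovering it by linear methods takes quadratically many samples. Moravec, Romberg and Baraniuk \cite{moravec} use $O(s^2\log(n/s^2))$ samples, and the uniqueness condition of Ohlsson and Eldar \cite{ohlsson} also needs order $s^2$. For continuous positions with distinct differences, and under mild conditions on the amplitudes, the algorithms of Chen, Eldar and Goldsmith \cite{chen} and of Beinert and Plonka \cite{beinert} use $2s^2-2s+2$ and $\frac32s(s-1)+1$ samples, respectively.

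On a grid there is a second quadratic limit. Once $s$ exceeds $\sqrt n$, the differences collide and the autocorrelation is no longer sparse. The uniqueness theory of Ranieri et al.\ \cite{ranieri} assumes that there are no collisions. The algorithm of Jaganathan, Oymak and Hassibi \cite{joh} is proved to work for random supports with $s=O(n^{1/2-\epsilon})$, given the entire autocorrelation. Huang and Xu \cite{huang} prove that one-dimensional Fourier phase retrieval is NP-hard in the worst case, and they single out sparsity above $\sqrt n$ as a regime where algorithms are poorly understood.

Linear or nearly linear sample counts have been obtained by changing the measurements, for instance with masks \cite{yapar}, sparse-graph codes \cite{phasecode} or modulated differences of Fourier samples \cite{bodmann}. Kapetanovi\'c \cite{kap} keeps the Fourier measurements and changes the signal model. He shows that $8s-3$ magnitudes determine a generic sum of $s$ windowed sinusoids, up to a two-fold ambiguity, with $\mathrm{poly}(s)$ operations. For vectors that are sparse in the standard basis he has to replace $\bm F$ by a product of two Fourier matrices and one random row. This leaves open whether nearly linearly many plain Fourier magnitudes allow efficient recovery of spikes. We show that they do for random positions.

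\subsection{Contributions}
For an integer $n\ge s$, \textit{random positions} means a uniformly random $s$-element subset of $\{0,1/n,\dots,(n-1)/n\}$. For $n=\infty$, it means $s$ independent uniform points of $[0,1)$.

\begin{theorem}
\label{thm:main}
There are an absolute constant $C$ and a deterministic algorithm with the following property. For each $s\ge2$ and $s\le n\le\infty$ there is an $m\le Cs\ln s$ such that, with probability at least
\[
1-\frac Cs-\frac{Cs\ln^5s}{n}
\]
over random positions, the following holds for all amplitudes with $1\le|g_l|\le s^{\ln s}$ and all $0<\varepsilon<1/2$. Given $s$, $\min\{n,s^7\}$, $\varepsilon$ and the measurements (\ref{eq:main}), each with error at most $2^{-m}\varepsilon$, the algorithm returns the positions and amplitudes of an equivalent signal, each with error at most $\varepsilon$. It uses $\mathrm{poly}(s,\log(1/\varepsilon))$ bit operations.
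\end{theorem}

For large $s$, random positions and amplitudes in the stated range, this has three consequences.
\begin{enumerate}[label=\arabic*.]
\item For continuous positions, the number of samples for polynomial-time recovery drops from order $s^2$ to $O(s\log s)$. We know of no earlier subquadratic guarantee for (\ref{eq:main}).
\item On a grid, taking $\varepsilon<1/(2n)$ gives the exact support, up to translation and reflection, in time $\mathrm{poly}(s,\log n)$. The success probability tends to one whenever $s\to\infty$ and $s=o(n/\log^5n)$.
\item The sample count is within a factor $O(\log s)$ of optimal, because the amplitudes alone have $2s-1$ real degrees of freedom.
\end{enumerate}

The amplitudes may be chosen adversarially after the positions are drawn. Some restriction on the positions is necessary, since signals on an arithmetic progression can have exponentially many inequivalent solutions \cite{ambig}. Randomness is used only to verify five deterministic conditions, (A1)--(A5) below. The algorithm does need high precision. We prove nothing for noise of inverse polynomial size, and we have not tried to make the constants practical.

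The starting point is a feature of \cite{kap}: there, linear algebra isolates the cross term between the two ends of the window, and that term is then factored. We isolate a similar cross term for spikes. Linear combinations of the $y_j$ let us multiply the autocorrelation by a trigonometric polynomial that decays exponentially from one end to the other. After this tapering, the error caused by an inaccurate spike is dominated by its products with the $O(\log s)$ outermost spikes. Only $O(s\log s)$ of the $s^2$ products then have to be treated as unknown. The others are predicted from the current estimate and subtracted, and each repetition halves the error.

Several ingredients have precedents. Working inwards from the extreme lags is standard for the turnpike problem \cite{skiena} and for objects with latent reference points \cite{fienup}, where the full autocorrelation is given. Exponential apodization was proposed in \cite{walker} as an additional physical measurement; here the taper is applied only to the data. Our linear step is Capon's estimator \cite{capon}, analyzed with products of interpolating polynomials in the manner of \cite{morgenshtern}. Lemma \ref{lem:ends} is a version of the intersection step of \cite{joh}, and collisions are handled by medians as in \cite{countsketch}.

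\subsection{Organization}
Section \ref{sec:aware} introduces the taper and derives a result for phase-aware measurements, \textbf{R1}. Section \ref{sec:less} derives a deterministic result for phase-less measurements, \textbf{R2}, and shows in \textbf{R3} that random positions satisfy its assumptions. Theorem \ref{thm:main} follows from \textbf{R2} and \textbf{R3}.

\section{Phase-aware Measurements}
\label{sec:aware}
Let $N=\min\{n,s^7\}$. We multiply the positions by $N$ and call the resulting set $S\subset[0,N]$. For real $t$, write $\zeta^t=e^{i\pi t/(2N)}$, so that $y_j=|\sum_{t\in S}g_t\zeta^{jt}|^2$. Define
\begin{align*}
h&=\lceil 32N\ln N/s\rceil, & \mu&=sh/N, & k&=\lceil5100\mu s\rceil, & R&=s^{\ln s},\\
D&=\lceil C_0s\ln s\rceil, & M&=k+2D, & H&=\lceil e^{6000\mu^2}\rceil, & \Gamma&=e^{\pi Dh/(12N)}.
\end{align*}
Then $\mu=\Theta(\log s)$, $m=O(s\log s)$ and $\Gamma\ge s^{8C_0\ln s}$.

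The letter $K$ denotes quantities bounded by $s^{c\ln s}$, where $c$ is an absolute constant that does not depend on $C_0$. Its value may change between occurrences. We fix the absolute constant $C_0$ so that $\Gamma$ exceeds each of the finitely many such bounds used below. We may assume that $s$ exceeds a large absolute constant and that $N\ge s\ln^5s$, since otherwise Theorem \ref{thm:main} is vacuous for large $C$. In particular, $k\le N$, $D\le N$ and $128h\le N$. These conventions hold for the rest of the paper.

The taper and the tapered exponentials are
\[
\omega(t)=\psi\Big(\frac{\pi t}{2N}\Big)^{D},\qquad \psi(\phi)=2+\cos\phi-\tfrac14\sin2\phi,\qquad \chi_j(t)=\omega(t)\zeta^{jt}.
\]
We call $S$ \textit{regular} if it satisfies the following two conditions.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item Every interval of length $h$ in $[0,N]$ contains between $\mu/2$ and $2\mu$ points of $S$.
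\item For every real $t$, the product of $h/|u-t|$ over all $u\in S$ with $1/2\le|u-t|<h$ is at most $e^{40\mu}$.
\end{enumerate}

An \textit{estimate} of a spike train $\{(t,c_t)\}_{t\in T}$ is a list with one pair $(\hat t,\hat c_t)$ for each $t$ in some subset of $T$, and with no other entries. For an unlisted $t$ we put $\hat t=t$ and $\hat c_t=0$. The \textit{offset} at $t$ is $|\hat t-t|$, and the \textit{error} at $t$ is
\[
\err(t)=|\hat c_t-c_t|+|c_t|\,|\hat t-t|.
\]
\hr
\textbf{R1}: Let $S$ be regular. Let $T\subset[0,2N]$ be a set whose points are at least $1$ apart and which is covered by at most $124\mu$ translates of $S$ or $-S$. Suppose that we are given a rational $\eta>0$ and Gaussian rationals $\beta_j$ with
\[
\Big|\beta_j-\sum_{t\in T}c_t\chi_j(t)\Big|\le\eta,\qquad|j|\le k.
\]
Without knowing $S$ or $T$, one can compute in polynomial time an estimate of $\{(t,c_t)\}_{t\in T}$ with offsets at most $1/100$ and $\err(t)\le K\eta/\omega(t)$ for all $t\in T$.
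\hr

\subsection{Derivation of \textbf{R1}}
We first collect the properties of the taper.

\begin{lemma}
\label{lem:taper}
We have $\omega(t)=\sum_{|l|\le2D}\omega_l\zeta^{lt}$ with $\sum_l|\omega_l|\le4^D$. On $[0,2N]$ the function $\omega$ decreases from $3^D$ to $1$, and
\begin{align}
\label{eq:decay}
\Gamma^{-5a/h}\le\frac{\omega(t+a)}{\omega(t)}\le\Gamma^{-a/h},\qquad0\le t\le t+a\le2N.
\end{align}
Moreover, $|\chi_j'(t)|\le5\omega(t)$ for all real $t$ and $|j|\le k$.
\end{lemma}
\begin{proof}
The function $\psi$ has degree two, and the moduli of its Fourier coefficients sum to $13/4$. On $[0,\pi]$,
\[
\psi'(\phi)=-\tfrac12-\sin\phi\,(1-\sin\phi)\in[-\tfrac34,-\tfrac12].
\]
Thus $\psi$ decreases from $3$ to $1$ and $-\psi'/\psi\in[1/6,3/4]$. Integration gives (\ref{eq:decay}). On the whole line $\psi\ge3/4$ and $|\psi'|\le3/2$, so $|\chi_j'|/\omega\le\pi D/N+\pi k/(2N)\le5$.
\end{proof}

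For a polynomial $Q$, let $\|Q\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

\begin{lemma}
\label{lem:interp}
Let $T$ be as in \textbf{R1}. For every real $t\in[0,2N]$ there is a polynomial $Q_t$ of degree less than $k$ such that $\|Q_t\|\le H$, $Q_t(\zeta^t)=1$, and $Q_t(\zeta^u)=0$ for all $u\in T$ with $|u-t|\ge1/2$.
\end{lemma}
\begin{proof}
Let $T'$ be the part of $T$ in one translate. It suffices to construct such a polynomial for $T'$ with degree at most $41s$ and norm at most $e^{45\mu}$, because we can then multiply over the translates.

Sort the points $u\in T'$ with $|u-t|\ge h$, and split them into classes according to their rank modulo $\lfloor2\mu\rfloor$. By (A1), the points of a class $X$, together with $t$, are at least $h$ apart. Let $\nu=\lceil8N/h\rceil$ and $F(z)=(\nu^{-1}\sum_{j=0}^{\nu-1}z^j)^2$. Then $F(1)=\|F\|=1$ and
\[
|F(\zeta^a)|\le\Big(\frac{2N}{\nu|a|}\Big)^2\le\Big(\frac h{4|a|}\Big)^2,\qquad0<|a|\le2N.
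\]
The matrix $(F(\zeta^{u-u'}))$, indexed by $X\cup\{t\}$, therefore has unit diagonal and off-diagonal absolute column sums at most $\frac18\sum_{j\ge1}j^{-2}<\frac12$. Hence some linear combination of the polynomials $F(z\zeta^{-u'})$ has norm at most $2$, equals $1$ at $\zeta^t$, and vanishes at $\zeta^u$ for $u\in X$.

There are at most $4\mu$ points $u\in T'$ with $1/2\le|u-t|<h$. For each of them take the factor $(z^q-\zeta^{qu})/(\zeta^{qt}-\zeta^{qu})$ with $q=\lfloor2N/h\rfloor$. Its denominator has modulus at least $q|t-u|/N\ge|t-u|/h$, so its norm is at most $2h/|u-t|$.

The product of all these polynomials has degree at most $4\mu\nu+4\mu q\le41s$. By (A2), its norm is at most $2^{6\mu}e^{40\mu}\le e^{45\mu}$.
\end{proof}

Put $f_t=\omega(t)c_t$, $\eta'=(k+1)\eta$ and $\bm v_t=[1,\zeta^t,\dots,\zeta^{kt}]^T$. Let $(.)^*$ denote the conjugate transpose. From the Toeplitz matrix $\bm B=(\beta_{j-l})_{0\le l,j\le k}$ we form
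\begin{align}
\label{eq:capon}
\bm G=\bm I+\eta'^{-2}\bm B^*\bm B,\qquad\rho(t)=\big(\bm v_t^T\bm G^{-1}\ol{\bm v_t}\big)^{1/2}.
\end{align}
By the Cauchy--Schwarz inequality, $\rho(t)$ is the maximum of $|P(\zeta^t)|$ over the polynomials $P$ of degree at most $k$ whose coefficient vector satisfies $\bm p^*\bm G\bm p\le1$.

\begin{lemma}
\label{lem:capon}
For $t\in[0,2N]$ we have $\min\{1/2,\operatorname{dist}(t,T)\}\le3NH\rho(t)$. For $t\in T$ we have $|f_t|\rho(t)\le2H\eta'$.
\end{lemma}
\begin{proof}
Let $\bm B_0=\sum_{u\in T}f_u\ol{\bm v_u}\bm v_u^T$, so that $\|\bm B-\bm B_0\|_2\le\eta'$.

If $\operatorname{dist}(t,T)\ge1/2$, take $P=Q_t$. Otherwise take $P=(z-\zeta^{u})Q_t$, where $u$ is the unique point of $T$ with $|u-t|<1/2$. In both cases $\|P\|\le2H$, $\bm B_0\bm p=\bm0$ and $|P(\zeta^t)|\ge\min\{1/2,\operatorname{dist}(t,T)\}/N$. It follows that $\bm p^*\bm G\bm p\le8H^2$, which gives the first claim.

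Now let $t\in T$ and $\bm p^*\bm G\bm p\le1$. Then $\|\bm p\|_2\le1$ and $\|\bm B\bm p\|_2\le\eta'$, so $\|\bm B_0\bm p\|_2\le2\eta'$. If $\bm q$ is the coefficient vector of $Q_t$, then $\bm q^*\bm B_0\bm p=f_tP(\zeta^t)$. This gives the second claim.
\end{proof}

Let $\delta=1/(100NH)$ and $\Omega=\{t\in[0,2N]:\rho(t)\le\delta/(3NH)\}$. By Lemma \ref{lem:capon}, every point of $\Omega$ is within $\delta$ of $T$. Thus $\Omega$ splits into well separated clusters, one around each point of some subset $Z\subset T$. For $t\in Z$, let $\hat t$ minimize $\rho$ on the cluster of $t$.

If $t\in T\setminus\Omega$, Lemma \ref{lem:capon} gives $|f_t|\le K\eta$. If $t\in T\cap\Omega$, it gives $|f_t||\hat t-t|\le3NH|f_t|\rho(t)\le K\eta$. Consequently,
\begin{align}
\label{eq:loc}
|f_t|\le K\eta\quad(t\in T\setminus Z),\qquad|f_t||\hat t-t|\le K\eta\quad(t\in Z).
\end{align}
Since $|T|\le3N$, it follows that $|\beta_j-\sum_{t\in Z}f_t\zeta^{j\hat t}|\le K\eta$ for $0\le j\le k$. The least squares solution $(\hat f_t)_{t\in Z}$ of these $k+1$ equations therefore satisfies
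\[
\Big|\sum_{t\in Z}(\hat f_t-f_t)\zeta^{j\hat t}\Big|\le K\eta,\qquad0\le j\le k.
\]
Combining these sums with the coefficients of $Q_u$ gives $|\sum_{t\in Z}(\hat f_t-f_t)Q_u(\zeta^{\hat t})|\le K\eta$ for each $u\in Z$. The entries of the matrix $(Q_u(\zeta^{\hat t}))_{u,t\in Z}$ differ from those of the identity by at most $2H\delta$, and $2H\delta|Z|<1/2$. Hence $|\hat f_t-f_t|\le K\eta$.

Finally, put $\hat c_t=\hat f_t/\omega(\hat t)$. Lemma \ref{lem:taper} with $j=0$ gives $\omega(t)/\omega(\hat t)=1+O(|\hat t-t|)$. Together with (\ref{eq:loc}), this yields $\err(t)\le K\eta/\omega(t)$ on $T$. The procedure is summarized as follows.
\hr
\textbf{R1-Alg:}
\begin{enumerate}[label=\arabic*.]
\item[] \textit{Input}: $s$, $N$, $\eta$ and $\beta_j$ for $|j|\le k$.
\item[] \textit{Output}: An estimate of $\{(t,c_t)\}_{t\in T}$.
\item Compute $\rho^2$ from (\ref{eq:capon}) and find the clusters of $\Omega$.
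\item In each cluster, find a minimizer $\hat t$ of $\rho$.
\item Solve $\sum_t\hat f_t\zeta^{j\hat t}=\beta_j$, $0\le j\le k$, by least squares. Output the pairs $(\hat t,\hat f_t/\omega(\hat t))$.
\end{enumerate}
\hr
The function $\rho^2$ is a trigonometric polynomial of degree at most $k$ with Gaussian rational coefficients. After the tangent half-angle substitution, steps 1 and 2 reduce to isolating and comparing real algebraic numbers defined by univariate rational polynomials, which takes polynomial time \cite{bpr}. It is enough to compute each minimizer to within $\min\{\delta,\eta/\max_t|f_t|\}$, and $\max_t|f_t|\le H(\eta+\max_j|\beta_j|)$ by Lemma \ref{lem:interp}. The argument above also shows that the least squares matrix has smallest singular value at least $1/K$. Polynomially many bits therefore suffice throughout, which completes the derivation of \textbf{R1}.

\section{Phase-less Measurements}
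\label{sec:less}
A set is a \textit{$B_3$ set} if two sums of three of its elements, with repetitions allowed, are equal only when the summands agree up to order. The same then holds for sums of two elements. Let $J=[0,32h]\cup[N-32h,N]$. We call a regular set $S$ \textit{admissible} if it also satisfies the following conditions.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em,start=3]
\item Any two sums of three points of $S$, with repetitions allowed, are equal or differ by at least $1$.
\item $S\cap J$ is a $B_3$ set.
\item For every real $t$, fewer than $\mu/8$ points $r\in S\cap J$ occur in a solution of
\begin{align}
\label{eq:collision}
p+r-p'=t,\qquad p,p'\in S,\quad p'\ne r,\quad\{p,p'\}\cap J\ne\emptyset.
\end{align}
\end{enumerate}
Condition (A3) is automatic for sets of integers. Conditions (A4) and (A5) only restrict collisions that involve points near the two ends, which is why $s$ can be much larger than $\sqrt n$.
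\hr
\textbf{R2}: Let $S$ be admissible, let $1\le|g_t|\le R$ for $t\in S$, and let $0<\varepsilon<1/2$. From the measurements $y_j$, $|j|\le M$, each known to within $2^{-m}\varepsilon$, one can compute the positions and amplitudes of an equivalent signal to within $\varepsilon$, using $\mathrm{poly}(s,\log(1/\varepsilon))$ bit operations.
\hr
\textbf{R3}: For random positions, $S$ is admissible with probability $1-O(1/s+s\ln^5s/n)$.
\hr

\subsection{Derivation of \textbf{R2}}
Let $t_-=\min S$, $t_+=\max S$, $L=t_+-t_-$ and $\tau=N-L$. By (A1), $t_-\le h$ and $t_+\ge N-h$, so $0\le\tau\le2h$. We describe the signal as seen from each of its two ends:
\[
U=S-t_-,\quad a_u=\frac{g_{t_-+u}}{g_{t_-}},\qquad V=t_+-S,\quad b_v=\frac{\ol{g_{t_+-v}}}{\ol{g_{t_+}}},\qquad\gamma=g_{t_-}\ol{g_{t_+}}.
\]
Then $a_0=b_0=1$, the moduli of $a_u$ and $b_v$ lie in $[1/R,R]$, and $1\le|\gamma a_ub_v|\le R^2$. Expanding the square in $y_j$ gives
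\[
\zeta^{jN}y_j=\sum_{(u,v)\in U\times V}\gamma a_ub_v\,\zeta^{j(\tau+u+v)}.
\]
By Lemma \ref{lem:taper}, the tapered autocorrelation is therefore accessible from the measurements:
\begin{align}
\label{eq:tapered}
\sum_{|l|\le2D}\omega_l\,\zeta^{(j+l)N}y_{j+l}=\sum_{(u,v)\in U\times V}\gamma a_ub_v\,\chi_j(\tau+u+v),\qquad|j|\le k.
\end{align}
Conjugate reflection about $N/2$ preserves admissibility, $\tau$ and $\gamma$, and it exchanges $(U,a)$ with $(V,b)$. We may thus assume that the smallest positive element $d$ of $U+V$ belongs to $U$. Let $d'$ be the smallest positive element of $V$. By (A1), $d,d'\le h$.

The first lemma tells the two ends apart.

\begin{lemma}
\label{lem:ends}
Each element of $(U+V)\cap[0,3h]$ has only one representation $u+v$. If $t\in U+V$ and $t\le2h$, then
\[
t\in V\iff t+d\in U+V,\qquad t\in U\iff t+d'\in U+V.
\]
\end{lemma}
\begin{proof}
By (A4), the part of $U$ in the two disjoint intervals $[0,3h]$ and $[L-3h,L]$ is a $B_3$ set. If $u+v=u'+v'\le3h$, then $u+(L-v')=u'+(L-v)$, which forces $u=u'$.

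If $t\in V$, then $t+d\in U+V$. Conversely, let $t=u+v$ and $t+d=u'+v'$. Then
\[
u+d+(L-v')=u'+0+(L-v).
\]
The summands in $[0,3h]$ must agree, so $\{u,d\}=\{u',0\}$. Hence $u=0$ and $t\in V$. The second equivalence follows by symmetry.
\end{proof}

The algorithm maintains estimates of the three spike trains $\{(\tau,\gamma)\}$, $\{(u,a_u)\}_{u\in U}$ and $\{(v,b_v)\}_{v\in V}$. We say that they form a \textit{$\Delta$-state} if all offsets are at most $1/10$, all listed amplitudes have modulus at most $2R^2$, and the errors in the three trains satisfy
\begin{align}
\label{eq:state}
\err(\tau)\le\frac\Delta{\omega(\tau)},\qquad\err(u)\le\frac\Delta{\omega(\tau+u)},\qquad\err(v)\le\frac\Delta{\omega(\tau+v)}.
\end{align}
Three empty lists form a $\Delta_0$-state with $\Delta_0=R^2\omega(0)$. We now describe a round that turns a $\Delta$-state with $\varepsilon/\Gamma<\Delta\le\Delta_0$ into a $\Delta/2$-state.

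Let $w=30h$. Evaluate the left side of (\ref{eq:tapered}) from the given measurements, and subtract
\begin{align}
\label{eq:subtract}
\hat\gamma\,\hat a_u\hat b_v\,\chi_j(\hat\tau+\hat u+\hat v)
\end{align}
for all listed $u$ and $v$ with $\min\{\hat u,\hat v\}>w+1/2$. Denote the result by $\beta_j$.

Call a pair $(u,v)$ \textit{far} if it was subtracted or if $\min\{u,v\}>w+1$, and call it \textit{near} otherwise. Every far pair has $u,v>w$. Let $T$ be the set of positions $\tau+u+v$ of the near pairs. For $\sigma\in T$, let $c_\sigma$ be the sum of $\gamma a_ub_v$ over the near pairs at position $\sigma$.

\begin{lemma}
\label{lem:near}
Applied to the $\beta_j$ with $\eta=\Gamma^{-29}\Delta$, \textbf{R1-Alg} returns an estimate of $\{(\sigma,c_\sigma)\}_{\sigma\in T}$ with offsets at most $1/100$ and
\begin{align}
\label{eq:near}
\err(\sigma)\le\Gamma^{-28}\Delta/\omega(\sigma).
\end{align}
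\end{lemma}
\begin{proof}
The points of $T$ lie in $[0,2N]$ and are at least $1$ apart by (A3). The set $T$ is covered by the sets $\tau+v+U$ with $v\in V\cap[0,31h]$ and the sets $\tau+u+V$ with $u\in U\cap[0,31h]$. By (A1) these are at most $124\mu$ translates of $S$ or $-S$.

Let $(u,v)$ be far and $\sigma=\tau+u+v$. If the pair was not subtracted, then $u$ or $v$ is unlisted and (\ref{eq:subtract}) is zero. In either case, its contribution to $\beta_j$ is $\gamma a_ub_v\chi_j(\sigma)$ minus (\ref{eq:subtract}). All amplitudes are bounded by $2R^2$, and the three offsets sum to less than $1$. By the derivative bound in Lemma \ref{lem:taper}, this contribution has modulus at most
\[
K\omega(\sigma)\big(\err(\tau)+\err(u)+\err(v)\big).
\]
The position $\sigma$ exceeds each of $\tau$, $\tau+u$ and $\tau+v$ by more than $30h$. By (\ref{eq:decay}) and (\ref{eq:state}), the contribution is therefore at most $K\Gamma^{-30}\Delta$. There are at most $s^2$ far pairs.

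Since $m\ge4D$ and $\Gamma^{31}\le e^D$, the measurement errors contribute at most $4^D2^{-m}\varepsilon\le\Gamma^{-31}\varepsilon\le\Gamma^{-30}\Delta$. Altogether,
\[
\Big|\beta_j-\sum_{\sigma\in T}c_\sigma\chi_j(\sigma)\Big|\le K\Gamma^{-30}\Delta\le\eta,
\]
and \textbf{R1} gives (\ref{eq:near}).
\end{proof}

It remains to read the new state off this estimate. We first find the outermost spikes, which will serve as references.

Every pair with $u+v\le3h$ is near. For its position $\sigma\le5h$, Lemma \ref{lem:ends} gives $c_\sigma=\gamma a_ub_v$, so $|c_\sigma|\ge1$. On the other hand, (\ref{eq:decay}), (\ref{eq:near}) and $\Delta\le\Delta_0$ give $\err(\sigma)\le R^2\Gamma^{-3}<1/2$. Thus all these positions are listed, with $|\hat c_\sigma|\ge1/2$. The list has no spurious entries, so its first entry in order of position estimates $(\tau,\gamma)$, and its second corresponds to $\tau+d$.

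For $t,t'\in U+V$, each of the numbers $t+d-t'$ and $t+d'-t'$ is a difference of two sums of three points of $S$. By (A3), the listed positions are accurate enough to decide whether it is zero. We apply the first test of Lemma \ref{lem:ends} to all listed $t$ whose estimated value is at most $h+1/2$. This reveals $d'$, and we then apply the second test. As a result, we have identified the entries at $\tau+v$ for $v\in V^\circ$ and at $\tau+u$ for $u\in U^\circ$, where
\[
V\cap[0,h]\subset V^\circ\subset V\cap[0,h+1],\qquad U\cap[0,h]\subset U^\circ\subset U\cap[0,h+1].
\]
By (A1), both $U^\circ$ and $V^\circ$ have at least $\mu/2$ elements.

For each listed $\sigma$, let each reference $v\in V^\circ$ cast the \textit{vote}
\begin{align}
\label{eq:vote}
\big(\hat\sigma-\widehat{\tau+v},\ \hat c_\sigma/\hat c_{\tau+v}\big)
\end{align}
for the location $t=\sigma-\tau-v$. The first component of the vote is within $1/50$ of $t$. Locations have the form $u'+v'-v$, so distinct locations are at least $1$ apart by (A3). The votes can therefore be grouped by location without error, and each reference votes at most once for each location.

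Keep the locations that receive at least $|V^\circ|/2$ votes. For each of them, take the medians of the positions, of the real parts and of the imaginary parts of its votes. Project the resulting amplitude onto the disc of radius $R$.

\begin{lemma}
\label{lem:vote}
The resulting list is an estimate of $\{(u,a_u)\}_{u\in U}$ with offsets at most $1/50$ and $\err(u)\le\Delta/(4\omega(\tau+u))$.
\end{lemma}
\begin{proof}
Fix a real $t$. Call $v\in V^\circ$ \textit{blocked} if some near pair $(u',v')\ne(t,v)$ has $u'+v'=t+v$. In that case $v'\ne v$, and the points $p=t_-+u'$, $p'=t_+-v'$ and $r=t_+-v$ satisfy $p+r-p'=t_-+t$. Here $r\in J$, and one of $p,p'$ lies in $J$ because $\min\{u',v'\}\le31h$. By (A5), fewer than $\mu/8\le|V^\circ|/4$ references are blocked.

If $t\notin U$, only blocked references can vote for $t$, so $t$ is not kept.

Now let $t\in U$, let $v$ be unblocked, and put $\sigma=\tau+t+v$. The pair $(t,v)$ is the only near pair at $\sigma$. Hence $c_\sigma=\gamma a_tb_v=a_tc_{\tau+v}$. Since $v\le2h$, (\ref{eq:decay}) gives $\omega(\tau+v)\ge\omega(\sigma)\ge\Gamma^{-10}\omega(\tau+t)$. By (\ref{eq:near}), the errors at $\sigma$ and at $\tau+v$ are both at most
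\[
\xi=\Gamma^{-18}\Delta/\omega(\tau+t).
\]
If $\sigma$ is unlisted, then $|a_t|\le|c_\sigma|\le\xi$. If $\sigma$ is listed, then the vote (\ref{eq:vote}) approximates $(t,a_t)$ with error at most $K\xi$, because $|c_{\tau+v}|\ge1$, $|\hat c_{\tau+v}|\ge1/2$ and $|a_t|\le R$.

If $t$ is not kept, some unblocked reference cast no vote for it, so $\err(t)=|a_t|\le\xi$. If $t$ is kept, a strict majority of its votes come from unblocked references. Each of the three medians then lies in the range of those votes, so $\err(t)\le K\xi$. The projection does not increase the error. Finally, $K\Gamma^{-18}\le1/4$.
\end{proof}

Voting with the references $U^\circ$ gives an estimate of $\{(v,b_v)\}_{v\in V}$ with the same bounds, by symmetry. Together with the first entry of the list in Lemma \ref{lem:near}, the two estimates form a $\Delta/4$-state. This leaves room for rounding to a $\Delta/2$-state.

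After $O(m+\log(1/\varepsilon))$ rounds we have $\Delta\le\varepsilon/\Gamma$. Since $\omega\ge1$ on $[0,2N]$, all errors in (\ref{eq:state}) are then at most $\varepsilon/\Gamma<1/(2R)$, so every spike is listed. The identity $\gamma=|g_{t_-}|^2\,\ol{a_L}$ shows that the signal with positions $u\in U$ and amplitudes $|\gamma/a_L|^{1/2}a_u$ is equivalent to the true one. Inserting the estimates changes each position and amplitude by at most $K\varepsilon/\Gamma\le\varepsilon$. We have arrived at the following algorithm.
\hr
\textbf{R2-Alg:}
\begin{enumerate}[label=\arabic*.]
\item[] \textit{Input}: $s$, $N$, $\varepsilon$ and $y_j$ for $|j|\le M$.
\item[] \textit{Assumptions}: As in \textbf{R2}.
\item[] \textit{Output}: The positions and amplitudes of an equivalent signal, to within $\varepsilon$.
\item Start with three empty lists and $\Delta=3^DR^2$.
\item Compute $\beta_j$, $|j|\le k$, by subtracting the terms (\ref{eq:subtract}) from the left side of (\ref{eq:tapered}).
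\item Run \textbf{R1-Alg} with $\eta=\Gamma^{-29}\Delta$. Take the first entry of its output as $(\hat\tau,\hat\gamma)$.
\item Identify the references $U^\circ$ and $V^\circ$ with Lemma \ref{lem:ends}.
\item Replace the lists $(\hat u,\hat a_u)$ and $(\hat v,\hat b_v)$ by the results of the two votes. Halve $\Delta$.
\item If $\Delta>\varepsilon/\Gamma$, go to step 2. Otherwise output the pairs $(\hat u,|\hat\gamma/\hat a_L|^{1/2}\hat a_u)$, where $\hat a_L$ is the last amplitude of its list.
\end{enumerate}
\hr
The numbers $\beta_j$, $\eta$ and the state can be rounded to $O(m+\log(1/\varepsilon))$ bits in each round, since Lemmas \ref{lem:near} and \ref{lem:vote} have room for the resulting errors. Every round then takes $\mathrm{poly}(s,\log(1/\varepsilon))$ bit operations. This proves \textbf{R2}.

\subsection{Derivation of \textbf{R3}}
Let $\lambda$ be the uniform probability measure on the rescaled grid, or on $[0,N)$ if $n=\infty$. It gives mass at most $2/N$ to each half-open unit interval. For every $\varphi\ge0$,
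\begin{align}
\label{eq:moment}
\mathbb E\sum_{u_1,\dots,u_\ell\in S\ \mathrm{distinct}}\varphi(u_1,\dots,u_\ell)\le s^\ell\int\varphi\,d\lambda^{\otimes\ell}.
\end{align}
On a grid this holds because $\ell$ given points all lie in $S$ with probability at most $(s/n)^\ell$. For $n=\infty$ it follows from independence. Expanding a product and using (\ref{eq:moment}) gives
\begin{align}
\label{eq:mgf}
\mathbb E\prod_{u\in S}(1+\varphi(u))\le\exp\Big(s\int\varphi\,d\lambda\Big).
\end{align}

\begin{lemma}
\label{lem:regular}
The set $S$ is regular with probability $1-O(1/N)$.
\end{lemma}
\begin{proof}
Every interval of length $h$ in $[0,N]$ contains a half-open interval of length $h-2$ with integer endpoints, and it is contained in one of length $h+2$. The expected numbers of points of $S$ in these two intervals are at least $0.9\mu$ and at most $1.1\mu$, respectively. The Chernoff bounds also hold for sampling without replacement \cite{hoeffding}. They show that (A1) fails with probability $O(Ne^{-\mu/12})=O(1/N)$.

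For (A2), let $t'$ be an integer nearest to $t$. Put $\varphi(u)=(4h/(1+|u-t'|))^{1/2}$ for $|u-t'|\le h+1$, and $\varphi(u)=0$ otherwise. If $|u-t|\ge1/2$, then $1+|u-t'|\le4|u-t|$. The product in (A2) is therefore at most $\prod_{u\in S}(1+\varphi(u))^2$. Moreover,
\[
s\int\varphi\,d\lambda\le\frac{4s}N\sum_{j=1}^{h+2}\sqrt{4h/j}\le17\mu.
\]
By (\ref{eq:mgf}) and Markov's inequality, $\prod_{u\in S}(1+\varphi(u))$ exceeds $e^{20\mu}$ with probability at most $e^{-3\mu}$. A union bound over the $O(N)$ relevant integers $t'$ finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:additive}
Conditions (A3)--(A5) hold with probability $1-O(1/s+s\ln^5s/n)$.
\end{lemma}
\begin{proof}
We use two observations. First, if two sums of three points have different summands, then after cancellation their difference is $\sum_{j=1}^{\ell}\alpha_ju_j$, where $1\le\ell\le6$, the $u_j$ are distinct, and the $\alpha_j$ are nonzero integers of modulus at most $3$.

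Second, within a $B_3$ set, at most three values of $r$ occur in solutions of $p+r-p'=t$ with $p'\ne r$. Indeed, $p'=p$ forces $r=t$. For two solutions with $p_1'\notin\{p_1,r_1\}$ and $p_2'\notin\{p_2,r_2\}$, the identity $p_1+r_1+p_2'=p_2+r_2+p_1'$ forces $p_1'=p_2'$ and $\{p_1,r_1\}=\{p_2,r_2\}$.

Suppose that $n>s^7$, so that $N=s^7$. By (\ref{eq:moment}), the expected number of the above combinations with $|\sum_j\alpha_ju_j|<1$ is $O(s^6/N)=O(1/s)$. If there is none, then (A3) holds and all of $S$ is a $B_3$ set. This gives (A4), and (A5) follows from the second observation.

Suppose now that $n\le s^7$. Then $N=n$ and $S$ consists of integers, so (A3) holds. Each equation $\sum_j\alpha_ju_j=0$ has $O(h^{\ell-1})$ integer solutions in $J$. Thus (A4) fails with probability
\[
O\Big(\sum_{\ell\le6}h^{\ell-1}(s/N)^\ell\Big)=O(s\mu^5/N).
\]
For (A5), condition on $S\cap J$. We may assume that it is a $B_3$ set and, by Lemma \ref{lem:regular}, that it has at most $128\mu$ points. The set $S\setminus J$ is then a uniformly random subset of the remaining grid points, of density at most $3s/N$. For an integer $t$, define
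\[
W_t=\{t-r+p':r,p'\in S\cap J\}\cup\{p+r-t:p,r\in S\cap J\}.
\]
This set has $O(\mu^2)$ elements. Since $N\ge s\ln^5s$ and $s$ is large, $3s|W_t|/N\le e^{-2}$. The probability that $S\setminus J$ has at least $\lceil\ln N\rceil$ points in $W_t$ is therefore at most $N^{-2}$. Only integers $t\in[-N,2N]$ can occur in (\ref{eq:collision}). With probability $1-O(1/N)$, each of the corresponding sets $W_t$ contains at most $\ln N$ points of $S\setminus J$.

On this event we count the values of $r$ in (\ref{eq:collision}). If $p\notin J$, then $p\in W_t$, and the nonzero difference $r-p'=t-p$ determines $r$. If $p'\notin J$, then $p'\in W_t$, and the sum $p+r=t+p'$ leaves at most two values of $r$. The solutions with $p,p'\in J$ give at most three more values, by the second observation. The total is at most $3\ln N+3<\mu/8$, which is (A5).
\end{proof}

Lemmas \ref{lem:regular} and \ref{lem:additive} prove \textbf{R3}. Running \textbf{R2-Alg} and dividing the returned positions by $N$ now gives Theorem \ref{thm:main}.

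\end{document}
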